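# A Short Proof of the Optimal Commitment in the Lottery Colonel Blotto Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential Lottery Colonel Blotto game, a leader commits to a division of its budget among $n$ battlefields and a follower responds. Liu, Ni, Shen, Wang and Zhang solved this game through a chain of game reductions and a family of one-variable optimization problems. They also determined when its equilibrium is a Nash equilibrium.

We give a short, self-contained proof of these results in the same model: two players, pure strategies, and positive budgets and values. The variables of the proof are the shares of the battlefields that the leader wins. In these variables the leader maximizes a linear function over an ellipsoid intersected with a cube, and completing a square solves the problem.

The proof also shows that the optimal commitment is unique and has a closed form. After sorting, it takes $O(n)$ arithmetic operations and one square root to compute.

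## 1 Introduction

Firms that divide advertising budgets among markets, and defenders that divide resources among targets, face versions of the Colonel Blotto game [Borel, 1921]. In the *lottery* version, each battlefield is shared in proportion to the amounts spent on it. When one player must reveal its allocation first, we would like to know what it should commit to, and when the order of moves matters.

Liu et al. [2025] answer these questions in three theorems, for two players with arbitrary budgets and different valuations. Order the battlefields by increasing ratio of the leader's value to the follower's value.

1. Against an optimal commitment, the follower competes on an initial segment of this order. On battlefields with equal ratios, the leader spends in proportion to value.
2. For each of the $n$ segments, a one-variable optimization problem can be set up in $O(n)$ steps. The best of the resulting candidates is the optimal commitment.
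3. The Stackelberg equilibrium is a Nash equilibrium exactly when all ratios are equal, or when there are two ratios and the budgets are in one particular proportion.

To our knowledge, theirs is the only earlier proof. It cuts the battlefields into pieces of equal value to the follower, which requires rational values. It then applies two exchange arguments, merges the pieces, and continues with three perturbation arguments and a three-case calculation. Much of this work is needed because the leader's utility, as a function of its allocation, changes formula whenever the follower abandons a battlefield.

We avoid this difficulty by letting the leader choose its shares. Its utility is linear in the shares, and the follower's optimality and the two budgets together impose one convex quadratic inequality. An abandoned battlefield is just a share equal to $1$.

### 1.1 Our Contribution

All results concern pure strategies in the two-player model of Section 2. Theorems 1–3 correspond to the theorems with the same numbers in Liu et al. [2025]. Their proofs use no earlier result on the game.

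- We find the optimal commitment from two short lemmas and one inequality. It is unique, its support properties can be read off its formula, and the values need not be rational (Theorem 1).
- We replace the $n$ one-variable optimization problems by their explicit solutions, and we identify the optimal one (Theorem 2).
- We derive the condition for the two equilibria to coincide, with a one-line formula for the critical budget ratio (Theorem 3).
- As an application, we show that the upper bound of Liu et al. on the leader's gain from moving first is tight for every pair of budgets, already with two battlefields (Theorem 4).

### 1.2 Related Work

**Lottery Colonel Blotto Games.** The simultaneous game with common values was solved by Friedman [1958] for two players and by Duffy and Matros [2015] for more. Kim et al. [2018] and Li and Zheng [2022] describe the pure Nash equilibria when the two players' values differ. Kovenock and Rojo Arjona [2019] determine the best response. Our Lemma 1 is their result, which we prove again for completeness.

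**Sequential Games.** Linster [1993] and Leininger [1993] study a single lottery contest with sequential moves and linear costs. Iliaev et al. [2023] treat several battlefields, with a budget for the follower only. The closest work is Liu et al. [2025]. In addition to the three theorems above, they observe that the square root of the optimal allocation, suitably scaled, is affine in the value ratio on the follower's support. They obtain explicit candidates when that support contains every battlefield or has a single ratio. The idea of bounding the number of ratios in Theorem 3 by a quadratic equation is also theirs.

**Techniques.** Winning probabilities serve as variables in the share-function method of Cornes and Hartley [2005]. Hinnosaar [2018] solves sequential contests by inverting best responses, so that an early mover chooses the outcome it induces. Our change of variables combines these two ideas. We certify optimality by the Lagrange multiplier argument of Everett [1963]. The step that we have not seen elsewhere is the ellipsoid constraint in Lemma 2.

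## 2 Preliminaries

The leader $a$ and the follower $b$ have budgets $x_a,x_b>0$. Player $i$ has a real value $v_{ij}>0$ for each battlefield $j\in[n]=\{1,\dots,n\}$. It chooses a vector $\mathbf x_i=(x_{ij})_{j\in[n]}$ of nonnegative numbers with sum $x_i$.

The leader's *share* of battlefield $j$ is $p_j=x_{aj}/(x_{aj}+x_{bj})$. As in Liu et al. [2025], a battlefield on which nobody spends goes to the follower, so $p_j=0$ whenever $x_{aj}=0$. The utilities are

$$u_a=\sum_j v_{aj}\,p_j,\qquad u_b=\sum_j v_{bj}\,(1-p_j).$$

We write

$$s=\frac{x_a}{x_a+x_b}\in(0,1),\qquad r_j=\frac{v_{aj}}{v_{bj}},$$

and number the battlefields so that $r_1\le\dots\le r_n$.

The following lemma gives the follower's response to any commitment, including one with zero entries.

**Lemma 1** (cf. Kovenock and Rojo Arjona [2019]). *For every commitment $\mathbf x_a$ there is a $w>0$ for which the numbers*

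$$x_{bj}=\max\bigl\{0,\ \sqrt{w\,v_{bj}\,x_{aj}}-x_{aj}\bigr\}\tag{1}$$

*sum to $x_b$. For any such $w$, they form the follower's unique best response.*

A commitment *induces* the shares that result from this response. It is *optimal* if it maximizes the resulting $u_a$. An optimal commitment and its response form a *Stackelberg equilibrium*.

## 3 The Leader's Shares and the Follower's Support

In this section we determine the shares induced by an optimal commitment. Define

$$Q(\mathbf p)=\sum_j v_{bj}\,p_j\,(p_j-s).$$

The set $Q\le0$ is an ellipsoid centered at $(s/2,\dots,s/2)$.

Equation (1) says that on a contested battlefield the leader spends $w v_{bj}p_j^2$ and the follower spends $w v_{bj}p_j(1-p_j)$. Comparing the two totals eliminates $w$ and gives the following lemma.

**Lemma 2.** *For nonzero $\mathbf p\in[0,1]^n$, consider the commitment*

$$x_{aj}=x_a\cdot\frac{v_{bj}\,p_j^2}{\sum_l v_{bl}\,p_l^2}.\tag{2}$$

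*(i) If a commitment induces $\mathbf p$, then $Q(\mathbf p)\le0$. If moreover $Q(\mathbf p)=0$, that commitment is (2).*

*(ii) If $Q(\mathbf p)=0$, then (2) induces $\mathbf p$.*

It therefore suffices to maximize $\sum_j v_{aj}p_j$ over the part of the cube where $Q\le0$, provided that the maximizer has $Q=0$. One multiplier separates this problem into $n$ parabolas. Their maximizers on $[0,1]$ are

$$p_j(t)=\min\{1,\ s/2+t\,r_j\}.\tag{3}$$

**Theorem 1.** *There is a unique $t^*>0$ with $Q(\mathbf p(t^*))=0$. The leader has a unique optimal commitment. It is given by (2) with $\mathbf p=\mathbf p^*:=\mathbf p(t^*)$, and it induces $\mathbf p^*$. In particular:*

- *the leader spends a positive amount on every battlefield;*
- *the follower's support is one of $\{1\},\{1,2\},\dots,[n]$;*
- *if $r_j=r_h$, then $x_{aj}/x_{ah}=v_{aj}/v_{ah}$.*

The proofs of Lemmas 1 and 2 and of Theorem 1 are in Appendix A.

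**Technical Remark.** The proof compares $\mathbf p^*$ directly with the shares induced by an arbitrary commitment. We therefore do not have to show beforehand that an optimum exists or is positive, and we never track changes in the follower's support.

## 4 The Optimal Commitment in Closed Form

It remains to compute $t^*$. For $K\subseteq[n]$, let

$$c_K=\sum_{j\in K}\frac{v_{aj}^2}{v_{bj}},\qquad R_K=\frac{s^2}{4}\sum_{j\in K}v_{bj}-(1-s)\sum_{j\notin K}v_{bj}.$$

Liu et al. [2025] attach the following program to each candidate support $K\neq\emptyset$, and their Theorem 2 reduces it to a maximization in one variable:

$$\begin{aligned}\max\quad&\sum_{j\in K}v_{aj}\sqrt{\frac{x_{aj}}{w\,v_{bj}}},\qquad\text{where }\ \sqrt w=\frac{x_b+\sum_{j\in K}x_{aj}}{\sum_{j\in K}\sqrt{x_{aj}v_{bj}}},\\ \text{s.t.}\quad&x_{aj}=w\,v_{bj}\ \ (j\notin K),\qquad\sum_jx_{aj}=x_a,\qquad x_{aj}>0\ \ (j\in[n]).\end{aligned}\tag{OC$'$}$$

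Our computation does not need these programs. We solve them as well, so that the next theorem also supplies each of their candidates.

**Theorem 2.** *(i) We have*

$$(t^*)^2=\max_{1\le k\le n}\frac{R_{[k]}}{c_{[k]}}.\tag{4}$$

*Thus, once the ratios are sorted, the optimal commitment can be computed with $O(n)$ arithmetic operations and comparisons and one square root.*

*(ii) For nonempty $K$, the program (OC′) is feasible if and only if $R_K\ge0$. Its unique solution is then (2) with*

$$p_j=s/2+r_j\sqrt{R_K/c_K}\quad(j\in K),\qquad p_j=1\quad(j\notin K).$$

*If $K=[k]$ attains the maximum in (4), this solution is the optimal commitment.*

The proof is in Appendix B. As an illustration, take the values $v_a=(1,5)$ and $v_b=(1,0.5)$ used by Liu et al., with $x_b=1$.

- For $x_a=2$, the maximum in (4) is at $k=2$. We get $\mathbf p^*\approx(0.390,0.905)$ and $\mathbf x_a\approx(0.543,1.457)$, in agreement with their computation.
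- For $x_a=4$, the maximum is at $k=1$ and $(t^*)^2=0.06$. We get $\mathbf p^*\approx(0.645,1)$, so the follower abandons the second battlefield.

## 5 When Stackelberg Is Nash

The Stackelberg equilibrium is a Nash equilibrium of the simultaneous game exactly when the leader's marginal utilities are equal on all battlefields. In terms of shares, this condition takes a simple form.

**Lemma 3.** *The Stackelberg equilibrium is a Nash equilibrium if and only if every $p_j^*<1$ and any two distinct values among $p_1^*,\dots,p_n^*$ have product $s/2$.*

Three distinct positive numbers cannot have equal pairwise products, so at most two ratios can occur. With two ratios, the product condition determines $s$. To state the result, let

$$\rho=\Bigl(c_{[n]}\Big/\sum_jv_{bj}\Bigr)^{1/2}.$$

This is the quadratic mean of the ratios $r_j$ with weights $v_{bj}$.

**Theorem 3.** *The Stackelberg equilibrium is a Nash equilibrium if and only if one of the following holds:*

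- *all the ratios $r_j$ are equal;*
- *the ratios take exactly two values $r,r'$, and*

$$\frac{x_a}{x_b}=f:=\frac{2\rho^2}{(\rho+r)(\rho+r')-2\rho^2}.\tag{5}$$

The proofs are in Appendix C.

As in Liu et al. [2025], $f$ is a function of four sums. Let $M=\{j:r_j=r\}$, let $\overline M$ be its complement, and write $v_{iM}=\sum_{j\in M}v_{ij}$. Then

$$r=\frac{v_{aM}}{v_{bM}},\qquad r'=\frac{v_{a\overline M}}{v_{b\overline M}},\qquad\rho^2=\frac{r\,v_{aM}+r'\,v_{a\overline M}}{v_{bM}+v_{b\overline M}}.$$

In the example of Section 4, $\rho^2=34$ and $f=68/(11\sqrt{34}-24)\approx1.694$.

## 6 The Gain from Moving First

Let $u_a^{SE}$ be the leader's Stackelberg utility, and let $u_a^{NE}$ be its utility in a pure Nash equilibrium. Liu et al. [2025, Theorem 4 and Corollary 1] show that $u_a^{NE}\ge s\sum_jv_{aj}$, and hence that $u_a^{SE}/u_a^{NE}\le1/s$. Lemma 2 lets us show that the last bound cannot be improved.

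**Theorem 4.** *For all budgets $x_a,x_b>0$ and every $\delta>0$, there is a game with two battlefields in which $u_a^{SE}\ge1-\delta$, a pure Nash equilibrium exists, and every pure Nash equilibrium has $u_a^{NE}\le s+\delta$.*

The construction, given in Appendix D, uses a battlefield that matters much more to the follower than to the leader. By committing resources there, the leader draws the follower away from the other battlefield. Letting $\delta$ and $s$ tend to $0$ gives an unbounded gain, as asserted in Corollary 2 of Liu et al.

The family offered for that corollary in their arXiv version does not itself give an unbounded gain. It has $x_a=\varepsilon$, $x_b=1$, $v_a=(\varepsilon,1)$ and $v_b=(\eta,1)$, with $\eta=o(\varepsilon)$. There $Q\le0$ forces $p_2(p_2-s)\le\eta s^2/4$, and so $p_2\le s(1+\eta/4)$. Hence $u_a^{SE}\le(2+\eta/4)\varepsilon$, while $u_a^{NE}\ge s(1+\varepsilon)=\varepsilon$.

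## 7 Conclusion and Future Work

Written in terms of shares, the leader's problem in the two-player game has a linear objective and one quadratic constraint. The follower's support, the optimal commitment and the comparison with Nash equilibrium all follow from formula (3).

We have considered only pure commitments and a single follower. It would be interesting to know whether the induced shares admit a similar convex description with several followers, or with other contest success functions.

## A Omitted Proofs from Sections 2 and 3

**Proof of Lemma 1.** The sum of the numbers (1) is continuous in $w$ and vanishes at $w=0$. It is unbounded, because some $x_{aj}>0$. So it equals $x_b$ for some $w>0$.

Let $u_{bj}(z)$ be the follower's utility from spending $z\ge0$ on battlefield $j$. If $x_{aj}>0$, then $w\,u_{bj}(z)-z$ is strictly concave, with derivative $w v_{bj}x_{aj}/(x_{aj}+z)^2-1$. If $x_{aj}=0$, it equals $w v_{bj}-z$. In both cases its unique maximizer is (1). Summing over $j$, we see that (1) uniquely maximizes $w\,u_b-x_b$ among the follower's strategies. ∎

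**Proof of Lemma 2.** We use the identity

$$Q(\mathbf p)=(1-s)\sum_jv_{bj}p_j^2-s\sum_jv_{bj}p_j(1-p_j)\tag{6}$$

and the fact that $(1-s)x_a=s\,x_b$.

(i) By (1), the induced shares are $p_j=\min\{1,\sqrt{x_{aj}/(w v_{bj})}\}$. Hence

$$x_{aj}\ge w\,v_{bj}\,p_j^2,\qquad x_{bj}=w\,v_{bj}\,p_j(1-p_j),\tag{7}$$

and the first relation is an equality if $p_j<1$. Substituting into (6) gives

$$w\,Q(\mathbf p)\le(1-s)x_a-s\,x_b=0.$$

If $Q(\mathbf p)=0$, then $x_{aj}=w v_{bj}p_j^2$ for every $j$, which gives (2).

(ii) Put $w=x_a/\sum_lv_{bl}p_l^2$, so that (2) reads $x_{aj}=w v_{bj}p_j^2$. The numbers (1) are then $w v_{bj}p_j(1-p_j)$. By (6) and $Q(\mathbf p)=0$, they sum to $(1-s)x_a/s=x_b$. So they form the best response, and the resulting shares are $\mathbf p$. ∎

**Proof of Theorem 1.** The function $Q(\mathbf p(t))$ is continuous. It is negative at $t=0$, where all shares equal $s/2$, and positive for large $t$, where all shares equal $1$. Let $t>0$ be any root and put $\mathbf p^*=\mathbf p(t)$. By Lemma 2(ii), the commitment (2) built from $\mathbf p^*$ induces $\mathbf p^*$.

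Completing the square gives

$$2t\,v_{aj}\,z-v_{bj}\,z(z-s)=\text{const}-v_{bj}\,(z-s/2-t\,r_j)^2,$$

so $p_j^*$ is the unique maximizer of the left side over $z\in[0,1]$. Now let $\mathbf q$ be induced by any commitment. Since $Q(\mathbf q)\le0=Q(\mathbf p^*)$,

$$2t\sum_jv_{aj}q_j\ \le\ 2t\sum_jv_{aj}q_j-Q(\mathbf q)\ \le\ 2t\sum_jv_{aj}p_j^*-Q(\mathbf p^*)\ =\ 2t\sum_jv_{aj}p_j^*.$$

The second inequality is strict unless $\mathbf q=\mathbf p^*$. In that case Lemma 2(i) shows that the commitment is (2). This proves optimality and uniqueness.

Every root $t$ therefore gives the same $\mathbf p^*$. Since $Q(1,\dots,1)>0$, some $p_j^*<1$, and this coordinate determines $t$. So the root is unique.

The leader spends on every battlefield because $p_j^*>s/2$. By (7), the follower's support is $\{j:s/2+t^*r_j<1\}$, which is a nonempty initial segment. Finally, if $r_j=r_h$, then $p_j^*=p_h^*$, and (2) gives $x_{aj}/x_{ah}=v_{bj}/v_{bh}=v_{aj}/v_{ah}$. ∎

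## B Omitted Proofs from Section 4

**Proof of Theorem 2.** (i) The function $z(z-s)=(z-s/2)^2-s^2/4$ increases for $z\ge s/2$. Hence, for $t\ge0$,

$$Q(\mathbf p(t))=\sum_jv_{bj}\min\{t^2r_j^2-s^2/4,\ 1-s\}=\min_{0\le k\le n}\bigl(t^2c_{[k]}-R_{[k]}\bigr),\tag{8}$$

where $[0]=\emptyset$. The second equality holds because the $r_j$ are sorted, so the first entry of the minimum is the smaller one on an initial segment.

At $t=t^*$ the minimum over $k$ is zero, while the term $k=0$ is positive. Thus $(t^*)^2c_{[k]}\ge R_{[k]}$ for all $k\ge1$, with equality for some $k\ge1$. This is (4). Running sums give all the $c_{[k]}$ and $R_{[k]}$ in $O(n)$ operations, and (3) and (2) take $O(n)$ more.

(ii) Substitute $x_{aj}=w v_{bj}p_j^2$ with $p_j>0$. The objective becomes $\sum_{j\in K}v_{aj}p_j$. The constraints, including the definition of $w$, become

$$p_j=1\ \ (j\notin K),\qquad w\sum_jv_{bj}p_j^2=x_a,\qquad w\sum_jv_{bj}p_j(1-p_j)=x_b.$$

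The middle equation fixes $w$ and gives (2). By (6), the last one then says that $Q(\mathbf p)=0$, that is,

$$\sum_{j\in K}v_{bj}(p_j-s/2)^2=R_K.$$

This requires $R_K\ge0$. In that case the Cauchy–Schwarz inequality gives $\sum_{j\in K}v_{aj}(p_j-s/2)\le\sqrt{c_KR_K}$. Equality holds exactly at the stated point, which is feasible.

If $k$ attains the maximum in (4), then $\sqrt{R_{[k]}/c_{[k]}}=t^*$, and $k$ attains the minimum in (8) at $t^*$. So $s/2+t^*r_j$ is at most $1$ for $j\le k$ and at least $1$ for $j>k$. The stated point is therefore $\mathbf p^*$. ∎

## C Omitted Proofs from Section 5

**Proof of Lemma 3.** Consider any profile that satisfies (7) with equalities and has all $p_j>0$. With $\mathbf x_b$ fixed, the leader's utility is concave. It is differentiable at $\mathbf x_a$, whose entries are all positive. So $\mathbf x_a$ is a best response if and only if the marginal utilities

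$$m_j=\frac{v_{aj}\,x_{bj}}{(x_{aj}+x_{bj})^2}=\frac{r_j(1-p_j)}{w\,p_j}\tag{9}$$

are all equal.

Apply this to the Stackelberg equilibrium, in which the follower already plays a best response. Some $p_j^*<1$, so equality of the $m_j$ requires every $p_j^*<1$. In that case $t^*r_j=p_j^*-s/2$, and

$$t^*w\,m_j=1+\frac s2-\Bigl(p_j^*+\frac{s}{2p_j^*}\Bigr).$$

The function $z+s/(2z)$ takes the same value at two distinct positive points exactly when their product is $s/2$. ∎

**Proof of Theorem 3.** Put $\bar p_j=\frac s2(1+r_j/\rho)$. The equation $\sum_jv_{bj}(t^2r_j^2-s^2/4)=0$ has the single positive root $t=s/(2\rho)$. By Theorem 1, it follows that all $p_j^*<1$ if and only if all $\bar p_j<1$, and that $\mathbf p^*=\bar{\mathbf p}$ in this case. We may therefore test the condition of Lemma 3 on $\bar{\mathbf p}$. Distinct ratios give distinct values of $\bar p_j$.

With one ratio, every $\bar p_j=s<1$, and the condition holds. With three or more ratios, the pairwise products cannot all be equal, and it fails.

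With two ratios $r,r'$, the product condition reads

$$s\,(\rho+r)(\rho+r')=2\rho^2.\tag{10}$$

Both values of $\bar p_j$ exceed $s/2$, so if their product is $s/2$, both are automatically below $1$. Thus (10) is necessary and sufficient. The larger ratio exceeds $\rho$, so $(\rho+r)(\rho+r')>2\rho^2$. Since $x_a/x_b=s/(1-s)$, equation (10) is equivalent to (5). ∎

## D Omitted Proofs from Section 6

**Proof of Theorem 4.** Fix $\theta\in(s,1)$ with $\theta\ge1-\delta$. Let $L=4\theta(\theta-s)/s^2$, and take $v_a=(\varepsilon,1)$ and $v_b=(L,1)$ with $\varepsilon>0$. Then $Q(s/2,\theta)=0$, so Lemma 2(ii) gives $u_a^{SE}\ge\theta\ge1-\delta$.

To obtain a pure Nash equilibrium, put $q_j=r_j/(r_j+\mu)$, as in the parametrization of Li and Zheng [2022]. The value $Q(\mathbf q)$ is positive for small $\mu>0$ and negative for large $\mu$. At a root, Lemma 2(ii) gives a commitment that induces $\mathbf q$. Its marginal utilities (9) all equal $\mu/w$, so it forms a Nash equilibrium with its response.

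Now let $\mathbf q$ be the shares in any pure Nash equilibrium. By Lemma 2(i),

$$q_2(q_2-s)\le L\,q_1(s-q_1)\le Ls^2/4=\theta(\theta-s),$$

so $q_2\le\theta$. Suppose that $q_2>s$. The first inequality then gives $0<q_1<s$ and $q_2-s\le Lq_1$. Both shares lie in $(0,1)$, so (7) holds with equalities, and (9) gives

$$\frac{\varepsilon(1-q_1)}{L\,q_1}=\frac{1-q_2}{q_2}\ge1-\theta.$$

Hence $Lq_1\le\varepsilon/(1-\theta)$. Whether or not $q_2>s$, we conclude that

$$u_a^{NE}=\varepsilon q_1+q_2\le s+\varepsilon+\frac{\varepsilon}{1-\theta},$$

which is at most $s+\delta$ for small $\varepsilon$. ∎
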